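\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\osc}{\mathsf{osc}}
\newcommand{\dev}{\mathsf{dev}}
\newcommand{\bw}{\overline{w}}
\newcommand{\bX}{\overline{X}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
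\title{Differentially Private Generalized Linear Losses in the $\ell_1$ Setting:\\ Linear Time and Exact Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider differentially private stochastic optimization of convex non-smooth generalized linear losses (GLLs) over the $\ell_1$ ball and other polytopes. Bassily, Guzm\'an and Menart obtained excess population risk $\tilde O\big(\sqrt{\log d/(n\eps)}\big)$ from $\tilde O(n^2\eps)$ gradient evaluations, and asked for a faster method. We give a single-pass algorithm that evaluates at most one subgradient per sample. For $\eps\le1$ its excess risk is
\[
O\Big(\min\Big\{\Big(\tfrac{\log d\,\sqrt{\log(1/\delta)}}{n\eps}\Big)^{1/2},\ \Big(\tfrac{\log d}{n\eps}\Big)^{1/3}\Big\}\Big).
\]
This also saves a factor of at least $\sqrt{\log n}$ in the risk, and it covers $\delta=0$. We prove that in high dimension the bound is optimal up to an absolute constant, jointly in $n,d,\eps,\delta$. With a second algorithm, we then determine the minimax risk up to an absolute constant in every dimension, for all $\eps\le 1$ and $0\le\delta\le n^{-2}$. The lower bound holds already for least absolute deviation regression.
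\end{abstract}

\section{Introduction}

Linear prediction under an $\ell_1$ constraint is a standard way to learn when features outnumber samples. Without privacy, one pass of mirror descent over $n$ samples in dimension $d$ gives the optimal excess population risk $O(\sqrt{\log d/n})$, whether or not the loss is smooth.

Under differential privacy (DP), smoothness matters. Smooth losses still admit rates that are logarithmic in $d$, while general non-smooth losses force a polynomial dependence \cite{AFKT21}. Bassily, Guzm\'an and Menart \cite{BGM21} showed that non-smooth \emph{generalized linear losses} (GLLs), such as the hinge and absolute losses, escape this barrier. Over the unit $\ell_1$ ball, their algorithm has excess risk
\begin{equation}\label{eq:bgm}
O\left(\sqrt{\frac{\log d}{n}}+\frac{\log^{1/4}(1/\delta)\sqrt{\log d\,\log n}}{\sqrt{n\eps}}\right).
\end{equation}

Two questions are left by this theorem. The first is computational, and is posed in \cite{BGM21}. Their algorithm makes about $n\eps$ passes over the data. One could instead apply a single-pass method \cite{AFKT21,BGN21} to a $\beta$-smooth approximation of the loss, but the bounds for those methods contain a term $\beta/\sqrt n$. Since smoothing costs $1/\beta$, this yields only $n^{-1/4}$. The second question is statistical. The bound \eqref{eq:bgm} is compared in \cite{BGM21} only with the non-private lower bound, which does not determine the right dependence on $\eps$, $\delta$ or $d$.

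This paper answers both questions.

\subsection{Our Results}

Let $J$ be the number of vertices of the feasible set ($J=2d$ for the $\ell_1$ ball). Write $\Lambda=\log(1/\delta)$, with $\Lambda=\infty$ if $\delta=0$. Our rates are expressed through
\begin{gather}
\alpha=\min\Big\{\Big(\frac{\sqrt{\Lambda}\,\log J}{n\eps}\Big)^{1/2},\ \Big(\frac{\log J}{n\eps}\Big)^{1/3}\Big\},\label{eq:alpha}\\
\Psi=\max_{k\in[J]}\ \min\Big\{\frac1{\sqrt k},\ \psi(k)\Big\},\qquad\text{where}\quad \psi(k)=\frac{\sqrt{k\min\{k,\Lambda\}}\,\log(eJ/k)}{n\eps}.\label{eq:Psi}
\end{gather}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|c|c|c|c|}
\hline
Bound & Cost of privacy & Linear Time? & Reference\\
\hline\hline
Upper, any convex loss & $\frac{\sqrt{d\Lambda\log d}}{n\eps}$ & & \cite{GLLST23}\\
\hline
Upper, GLL & $\big(\frac{\sqrt\Lambda\log d\,\log n}{n\eps}\big)^{1/2}$ & & \cite{BGM21}\\
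\hline\hline
Upper, GLL & $\min\big\{\big(\frac{\sqrt\Lambda\log d}{n\eps}\big)^{1/2},\big(\frac{\log d}{n\eps}\big)^{1/3}\big\}$ & $\checkmark$ & Thm.~\ref{thm:main}\\
\hline
Upper, GLL & $\Psi$ & & Thm.~\ref{thm:alldim}\\
\hline
Lower, GLL & $\Psi$ & any algorithm & Thm.~\ref{thm:lower}\\
\hline
\end{tabular}
\caption{Excess population risk for convex non-smooth losses on the unit $\ell_1$ ball. Each bound has an additional term $\sqrt{\log d/n}$. Only absolute constants are suppressed. The lower bound assumes $\eps\le1$ and $\delta\le n^{-2}$. When $d\ge n^2$ and $\alpha\le 1$, the last three rows agree.}
\end{table}

\noindent{\bf A single pass.} Our main algorithm attains excess risk $7\sqrt{\log J/n}+11\alpha$ with at most $n$ subgradient evaluations. On the $\ell_1$ ball its total arithmetic cost is nearly linear in the size of the sparsely stored input.

The algorithm takes Frank-Wolfe steps towards vertices drawn from exponential weights on \emph{all} gradients seen so far. It never needs an accurate estimate of the current gradient, and so it uses no variance reduction. As a result, over $T$ steps the smoothness $\beta$ of the smoothed loss costs only $\beta/T$, and we can afford $\beta\approx\sqrt T$. To avoid losing logarithms, we let each vertex depend on the current batch and control the resulting bias one sample at a time.

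\medskip
\noindent{\bf Every dimension.} When $d$ is at most about $n\eps$, rates better than $\alpha$ are possible. We attain $\sqrt{\log J/n}+\Psi$ in all cases. The main step is to learn privately a prior for the exponential weights, so that the entropy cost $\log J$ drops to $\log(eJ/k)$. This is done by solving entropy-regularized problems and adding Gaussian noise to the \emph{square roots} of the solutions. This result is statistical: we make no claim about its running time.

\medskip
\noindent{\bf A matching lower bound.} We show that $\sqrt{\log J/n}+\Psi$, truncated at $1$, is the minimax risk on the $\ell_1$ ball. Hence the factors $\sqrt{\log d}$ and $\log^{1/4}(1/\delta)$ in \eqref{eq:bgm} are necessary in high dimension, until $\delta$ is so small that the pure-DP rate takes over. That rate is $(\log d/(n\eps))^{1/3}$, so pure and approximate DP are polynomially separated. The proof uses absolute-loss examples as an exact penalty that forces the learner to spread its weight over $k$ blocks of coordinates. The learner must then solve $k$ private selection problems at once.

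Our results concern the convex $\ell_1$ problem of \cite{BGM21}. We do not treat the non-convex problems studied there.

\subsection{Related Work}

Private GLLs in $\ell_1$ geometry were studied by Jain and Thakurta \cite{JT14}, with a rate of order $n^{-1/3}$. Private Frank-Wolfe is due to \cite{TTZ15}, and single-pass versions for smooth losses appear in \cite{AFKT21,BGN21}. For general non-smooth losses, \cite{AFKT21} showed that privacy costs $\sqrt d/(n\eps)$ up to logarithms, and \cite{GLLST23} reduced the logarithms. Euclidean GLLs are treated in \cite{SSTT21,ABGMU22}. The closest work is \cite{BGM21}, from which we take the idea of smoothing the scalar link function. We use randomized smoothing (see \cite{DBW12}) where they use a Moreau envelope.

The closest algorithm to our single-pass method is that of Gonz\'alez, Guzm\'an and Paquette \cite{GGP24}. They combine the privacy of sampling from exponential weights \cite{HRU13} with anytime online-to-batch conversion \cite{Cut19}. Their privacy term is of order $(n\eps)^{-2/5}$ for smooth losses, and $(n\eps)^{-1/2}$ under second-order smoothness. Outside privacy, Frank-Wolfe with averaged gradients appears in \cite{Lan13}, the be-the-leader inequality in \cite{KV05}, and the use of smoothness to make do with few sampled vertices in \cite{HM20}.

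Section~\ref{sec:alldim} follows the localization scheme of \cite{FKT20}. As noted in \cite{AFKT21}, perturbing the solutions themselves is too noisy in $\ell_1$ geometry, and taking square roots is our way around this. The lower bound builds on the Beta-prior fingerprinting argument of Steinke and Ullman \cite{SU17}. It also uses group privacy as in \cite{SU16}, padding as in \cite{BST14}, and resampling as in \cite{BFTT19}. Auxiliary examples that force a dense solution were used for the squared loss in \cite{TTZ15}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Polytopes.} Fix a norm $\|\cdot\|$ on $\re^d$ with dual norm $\|\cdot\|_*$. The feasible set is $\cW=\mathrm{conv}(\cV)$, where $|\cV|=J\geq2$, and has diameter at most $D$. Let $\Delta$ be the set of probability distributions on $\cV$, and let $\bw(p)=\sum_v p(v)v$ for $p\in\Delta$. The \emph{oscillation} of a function is its maximum minus its minimum. We write $\osc(g)$ for the oscillation of $\ip{g}{\cdot}$ on $\cW$. Logarithms are natural. We use the standard inequalities
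\[
2\,\TV(p,q)^2\le\KL(p\|q),\qquad \|\sqrt p-\sqrt q\|_2^2\le \KL(p\|q).
\]

\paragraph{Differential Privacy.} Two datasets are neighbors if they differ in one entry. An algorithm $\cA$ is $(\eps,\delta)$-DP if $\PP[\cA(S)\in E]\le e^\eps\PP[\cA(S')\in E]+\delta$ for all neighbors $S,S'$ and events $E$; see \cite{DR14}. For datasets differing in $N$ entries, the inequality then holds with parameters $\big(N\eps,\ \delta\frac{e^{N\eps}-1}{e^\eps-1}\big)$ (group privacy). Suppose an algorithm runs in phases on disjoint fixed batches, each phase is $(\eps,\delta)$-DP, and a phase sees earlier batches only through earlier outputs. Then the whole algorithm is $(\eps,\delta)$-DP (parallel composition).

In all upper bounds we assume $0\le\delta\le1/e$ and $0<\eps\le\Lambda$, and we set $\rho=\eps/(2\sqrt\Lambda)$. Part (a) of the next lemma is bounded-range composition \cite{DDR20}, and part (b) is the Gaussian mechanism. Appendix~\ref{app:prelim} verifies the constants.

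\begin{lem}\label{lem:dp}
\begin{itemize}
\item[(a)] Suppose an algorithm releases $v_1,\dots,v_T\in\cV$. Suppose that for all neighboring datasets and all $v_1,\dots,v_{t-1}$, the two conditional laws $p_t,p_t'$ of $v_t$ are positive and $\log(p_t/p'_t)$ has oscillation at most $2\eta$. If $\eta\le\eps/\big(2\sqrt{T\min\{T,\Lambda\}}\big)$, then the algorithm is $(\eps,\delta)$-DP.
\item[(b)] Let $\delta>0$. Adding $\cN(0,\sigma^2\mathbb I)$ to a statistic of $\ell_2$-sensitivity at most $\rho\sigma$ is $(\eps,\delta)$-DP.
\end{itemize}
\end{lem}

\paragraph{Stochastic Optimization with GLLs.} Following \cite{BGM21}, a convex $L_0$-Lipschitz, $R$-bounded GLL has the form $f(w,(x,y))=\ell^{(y)}(\ip xw)$, where $\|x\|_*\le R$ and each link $\ell^{(y)}:\re\to\re$ is convex and $L_0$-Lipschitz. We write $\ell^{(y)\prime}$ for a subgradient of the link. Given $S\sim\cD^n$, an algorithm must output a point $\widehat w\in\cW$. Its excess risk is $\E[F_\cD(\widehat w)]-\min_\cW F_\cD$, where $F_\cD(w)=\E_{z\sim\cD}[f(w,z)]$.

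\paragraph{Normalization.} Replacing $x$ by $x/(RD)$ and $\ell^{(y)}(\cdot)$ by $\ell^{(y)}(RD\,\cdot)/(L_0RD)$ divides the loss by $L_0RD$. All algorithms and upper-bound proofs are written in these units, so that
\begin{equation}\label{eq:norm}
\text{every link is $1$-Lipschitz}\qquad\text{and}\qquad\osc(x)\le1 .
\end{equation}
Every point of $\cW$ then has excess risk at most $1$.

\section{Single-Pass Algorithm for Non-smooth Generalized Linear Losses}\label{sec:main}

\subsection{Smoothing the Link at Random}

Let $U$ be uniform on $[-\tau,\tau]$ and independent of $(x,y)\sim\cD$. Define $F_\tau(w)=\E[\ell^{(y)}(\ip xw+U)]$.

\begin{lem}\label{lem:smooth}
The function $F_\tau$ is convex, $F_\cD\le F_\tau\le F_\cD+\tau/2$, and $\nabla F_\tau(w)=\E[\ell^{(y)\prime}(\ip xw+U)\,x]$. For $w,v\in\cW$ and $\mu\in[0,1]$,
\[
F_\tau(w+\mu(v-w))\le F_\tau(w)+\mu\ip{\nabla F_\tau(w)}{v-w}+\frac{\mu^2}{2\tau}.
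\]
\end{lem}
\begin{proof}
For a link $\ell$, let $\ell_\tau(m)=\E[\ell(m+U)]$. This function is convex. Jensen's inequality and the Lipschitz property give $\ell\le\ell_\tau\le\ell+\tau/2$. Its derivative is
\[
\E[\ell'(m+U)]=\frac{\ell(m+\tau)-\ell(m-\tau)}{2\tau},
\]
which is $(1/\tau)$-Lipschitz. Hence $\ell_\tau(m+h)\le\ell_\tau(m)+h\ell_\tau'(m)+h^2/(2\tau)$. Take $m=\ip xw$ and $h=\mu\ip x{v-w}$, note that $|h|\le\mu$ by \eqref{eq:norm}, and average over $(x,y)$.
\end{proof}

\subsection{Linear Time in the Polyhedral and $\ell_1$ Settings}

Algorithm~\ref{alg:main} takes a prior $\pi$ on the vertices. The prior is uniform in this section and is learned in the next.

\begin{algorithm}[h]
\caption{Frank-Wolfe with Exponential Weights}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Dataset $S$ of size $n$, number of steps $T\le n$, learning rate $\eta>0$, positive prior $\pi\in\Delta$
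\STATE Set $b=\lfloor n/T\rfloor$, $\tau=2/\sqrt T$, $G_0=0$, and fix any $w_0\in\cW$
\FOR{$t=1$ to $T$}
\STATE Read the next $b$ samples $(x_{t,i},y_{t,i})$, and draw independent $U_{t,i}$ uniformly from $[-\tau,\tau]$
\STATE $g_{t,i}=\ell^{(y_{t,i})\prime}\big(\ip{x_{t,i}}{w_{t-1}}+U_{t,i}\big)\,x_{t,i}$ for $i\in[b]$, and $g_t=\sum_{i=1}^b g_{t,i}$
\STATE $G_t=G_{t-1}+\frac tT\,g_t$
\STATE Draw $v_t\sim p_t$, where $p_t(v)\propto\pi(v)\exp(-\eta\ip{G_t}v)$ for $v\in\cV$
\STATE $w_t=\big(1-\frac2{t+1}\big)w_{t-1}+\frac2{t+1}v_t$
\ENDFOR
\STATE Output $w_T$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:priv}
If $\eta\le\eps/\big(2\sqrt{T\min\{T,\Lambda\}}\big)$, then Algorithm~\ref{alg:main} is $(\eps,\delta)$-DP.
\end{thm}
\begin{proof}
The variables $U_{t,i}$ are independent of the data, so we may fix them. Let $S,S'$ be neighbors and fix $v_1,\dots,v_{t-1}$. These vertices determine $w_0,\dots,w_{t-1}$. Thus all gradients entering $G_t$ and $G_t'$ coincide, except possibly the one computed from the changed sample. By \eqref{eq:norm}, $\osc(G_t-G_t')\le2$. So $\log(p_t/p_t')$ has oscillation at most $2\eta$, and Lemma~\ref{lem:dp}(a) applies. The output is a function of $v_1,\dots,v_T$.
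\end{proof}

The following is our main theorem. If $\alpha>1$, its bound is met by any fixed point of $\cW$.

\begin{thm}\label{thm:main}
Let $\cW$ be a polytope with $J$ vertices and diameter at most $D$, and let $f$ be a convex $L_0$-Lipschitz, $R$-bounded GLL. Let $\alpha\le1$ be as in \eqref{eq:alpha}. Run Algorithm~\ref{alg:main} with the uniform prior and
\[
T=\min\{n,\lfloor\alpha^{-2}\rfloor\},\qquad \eta=\min\Big\{\sqrt{\frac{\log J}n},\ \frac{\eps}{2\sqrt{T\min\{T,\Lambda\}}}\Big\}.
\]
Then the algorithm is $(\eps,\delta)$-DP, makes one pass with at most $n$ subgradient evaluations, and satisfies
\[
\E[F_\cD(w_T)]-\min_\cW F_\cD\ \le\ L_0RD\left(7\sqrt{\frac{\log J}{n}}+11\,\alpha\right).
\]
\end{thm}

We first prove a bound for an arbitrary prior and learning rate.

\begin{lem}\label{lem:fw}
For every $q\in\Delta$, the output of Algorithm~\ref{alg:main} on $S\sim\cD^n$ satisfies
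\[
\E[F_\cD(w_T)]-F_\cD(\bw(q))\le\frac{4\,\KL(q\|\pi)}{\eta n}+\frac\eta2+\frac2{\sqrt T}.
\]
\end{lem}
\begin{proof}
Write $u=\bw(q)$, $\nabla_t=\nabla F_\tau(w_{t-1})$ and $\bar v_t=\bw(p_t)$. Let $a_t=t/T$ and $A_t=\sum_{s\le t}a_s$. Then $a_t/A_t=2/(t+1)$, $a_t^2/A_t\le2/T$ and $A_T\ge T/2$.

\emph{Reduction to linear losses.} By Lemma~\ref{lem:smooth} and then convexity,
\begin{align*}
A_tF_\tau(w_t)&\le A_tF_\tau(w_{t-1})+a_t\ip{\nabla_t}{v_t-w_{t-1}}+\frac{1}{\tau T}\\
&\le A_{t-1}F_\tau(w_{t-1})+a_tF_\tau(u)+a_t\ip{\nabla_t}{v_t-u}+\frac1{\tau T}.
\end{align*}
Given everything that precedes its draw, $v_t$ has mean $\bar v_t$. Summing over $t$ gives
\begin{equation}\label{eq:step1}
A_T\,\E[F_\tau(w_T)-F_\tau(u)]\le\sum_{t=1}^Ta_t\,\E\ip{\nabla_t}{\bar v_t-u}+\frac1\tau.
\end{equation}

\emph{The observed linear losses.} Let $\Phi(G)=-\frac1\eta\log\sum_v\pi(v)e^{-\eta\ip Gv}$. This function is concave, $\Phi(0)=0$, and $\nabla\Phi(G_t)=\bar v_t$. Therefore $a_t\ip{g_t}{\bar v_t}\le\Phi(G_t)-\Phi(G_{t-1})$. The Gibbs variational principle gives $\Phi(G_T)\le\ip{G_T}u+\KL(q\|\pi)/\eta$. Hence, for every realization,
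\begin{equation}\label{eq:step2}
\sum_{t=1}^Ta_t\ip{g_t}{\bar v_t-u}\le\frac{\KL(q\|\pi)}\eta .
\end{equation}

\emph{The dependence of $\bar v_t$ on the current batch.} Fix $t$ and $i$. For $s\in[0,1]$, define $p^{(s)}$ as $p_t$, but with $g_{t,i}$ replaced by $s\,g_{t,i}$. Given the first $t-1$ steps, $g_{t,i}$ has mean $\nabla_t$ and is independent of $p^{(0)}$. Thus
\[
\E\ip{\nabla_t-g_{t,i}}{\bw(p^{(0)})-u}=0.
\]
Moreover,
\[
\frac{d}{ds}\ip{\nabla_t-g_{t,i}}{\bw(p^{(s)})}=-\eta a_t\,\mathrm{Cov}_{v\sim p^{(s)}}\big(\ip{\nabla_t-g_{t,i}}v,\ \ip{g_{t,i}}v\big).
\]
The two variables in the covariance have oscillations at most $2$ and $1$, hence standard deviations at most $1$ and $1/2$. Integrating over $s$ gives $\E\ip{\nabla_t-g_{t,i}}{\bar v_t-u}\le\eta/2$. Averaging over $i\in[b]$,
\begin{equation}\label{eq:step3}
\E\ip{\nabla_t}{\bar v_t-u}\le\frac1b\,\E\ip{g_t}{\bar v_t-u}+\frac\eta2.
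\end{equation}

Combining \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3} with $F_\cD\le F_\tau\le F_\cD+\tau/2$, we get
\[
\E[F_\cD(w_T)]-F_\cD(u)\le\frac{2\,\KL(q\|\pi)}{\eta bT}+\frac\eta2+\frac2{\tau T}+\frac\tau2.
\]
The lemma follows from $bT\ge n/2$ and $\tau=2/\sqrt T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy follows from Theorem~\ref{thm:priv}, and the algorithm evaluates $bT\le n$ subgradients. Apply Lemma~\ref{lem:fw} with $q$ such that $\bw(q)$ minimizes $F_\cD$. Since $\KL(q\|\pi)\le\log J$, the excess risk is at most
\[
\frac92\sqrt{\frac{\log J}n}+\frac{8\log J}{n\eps}\min\{T,\sqrt{T\Lambda}\}+\frac2{\sqrt T}.
\]
We have $\min\{T,\sqrt{T\Lambda}\}\le\min\{\alpha^{-2},\alpha^{-1}\sqrt\Lambda\}$. By \eqref{eq:alpha}, either $\alpha^3=\log J/(n\eps)$ or $\alpha^2=\sqrt\Lambda\log J/(n\eps)$. In both cases the middle term is at most $8\alpha$. Finally, $2/\sqrt T\le2/\sqrt n+2\sqrt2\,\alpha$ and $2/\sqrt n\le\frac52\sqrt{\log J/n}$.
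\end{proof}

\begin{rem}[Arithmetic cost]
On the $\ell_1$ ball, store the vector $A_tw_t=\sum_{s\le t}a_sv_s$, which changes in one coordinate per step. Keep the unnormalized weights of the $2d$ vertices in a binary tree of partial sums. A sample changes two weights for each non-zero feature, and an update or a draw visits one path of the tree. The whole run thus takes $O(d+(n+\mathrm{nnz})\log(2d))$ operations on real numbers, where $\mathrm{nnz}$ counts the non-zero feature entries.
\end{rem}

\begin{rem}[Fewer than $n$ gradients]
Let $\eps\le1$, $\alpha\le1$ and $n\eps\ge2$. Run the algorithm with privacy parameters $(1,\delta)$ on a uniformly random subset of $m=\lfloor n\eps/2\rfloor$ samples. By amplification \cite{BBG18}, this is $\big(\log(1+\frac mn(e-1)),\frac mn\delta\big)$-DP, hence $(\eps,\delta)$-DP. Since $\sqrt{\log J/(n\eps)}\le\alpha$, the excess risk remains $O(L_0RD\,\alpha)$. So $n\eps/2$ subgradient evaluations suffice.
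\end{rem}

\section{Algorithms for Every Dimension}\label{sec:alldim}

This section proves the following upper bound.

\begin{thm}\label{thm:alldim}
Let $\cW$ and $f$ be as in Theorem~\ref{thm:main}, and let $\Psi$ be as in \eqref{eq:Psi}. There is an $(\eps,\delta)$-DP algorithm with excess risk $O\big(L_0RD\,(\sqrt{\log J/n}+\Psi)\big)$.
\end{thm}

By Lemma~\ref{lem:fw}, we can improve on Theorem~\ref{thm:main} by finding a private prior that is close, in relative entropy, to some good solution. The solution itself may stay hidden.

\subsection{Learning a Prior}

Assume $\delta>0$ in this subsection. Algorithm~\ref{alg:prior} halves the noise level in each phase and gives more samples to the phases that cost the most.

\begin{algorithm}[h]
\caption{Localization with Noisy Square Roots}\label{alg:prior}
\begin{algorithmic}[1]
\REQUIRE Dataset $S$ of size $n$, privacy parameters $(\eps,\delta)$, integer resolution $1\le M\le Jn$
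\STATE Set $\eta_s=2^{-s}\sqrt{\log J/n}$ and $\sigma_s=\eta_s/\rho$. Let $K$ be the least $s\ge0$ with $\sigma_s\le M^{-1/2}$
\STATE For $s\in[K]$, set $c_s=\log(1+J\sigma_{s-1}^2)/\sigma_{s-1}$ and $n_s=\big\lceil\frac n4\sqrt{c_s}\big/\sum_{r=1}^K\sqrt{c_r}\big\rceil$
\STATE Set $n_0=\lfloor n/2\rfloor$, and let $\pi_0$ be uniform on $\cV$
\FOR{$s=0$ to $K$}
\STATE Let $B_s$ consist of the next $n_s$ samples
\STATE $p_s=\argmin_{p\in\Delta}\big\{\eta_s\sum_{z\in B_s}f(\bw(p),z)+\KL(p\|\pi_s)\big\}$
\STATE $\zeta_s=\sqrt{p_s}+\cN(0,\sigma_s^2\mathbb I_J)$, with the square root taken entrywise
\STATE Define $\pi_{s+1}\in\Delta$ by $\pi_{s+1}(v)\propto\zeta_s(v)^2+\sigma_s^2$
\ENDFOR
\STATE Output $\pi_{K+1}$
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:prior}
Let $k=\min\{M,J\}$ and $Q=\sqrt k\log(eJ/k)$. Suppose that $n\ge\max\{64,\log J,Q/\rho\}$. Then Algorithm~\ref{alg:prior} uses at most $n$ samples, is $(\eps,\delta)$-DP, and satisfies
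\[
\E[\KL(p_K\|\pi_{K+1})]\le6\log\Big(1+\frac JM\Big),\qquad
\E[F_\cD(\bw(p_K))]-\min_\cW F_\cD=O\Big(\sqrt{\frac{\log J}n}+\frac Q{\rho n}\Big).
\]
\end{prop}

We need two lemmas. The first is the usual stability argument for regularized risk minimization \cite{BE02,SSBD14}, applied to relative entropy.

\begin{lem}\label{lem:phase}
Fix $\eta>0$ and a positive $\pi\in\Delta$. For a batch $B$ of size $m$, let $p_B$ minimize $H_B(p)=\eta\sum_{z\in B}f(\bw(p),z)+\KL(p\|\pi)$ over $\Delta$. Then $\|\sqrt{p_B}-\sqrt{p_{B'}}\|_2\le\eta$ for neighboring $B,B'$. If $B\sim\cD^m$, then for every fixed $q\in\Delta$,
\[
\E[F_\cD(\bw(p_B))]-F_\cD(\bw(q))\le\frac{\KL(q\|\pi)}{\eta m}+\frac\eta2.
\]
\end{lem}
\begin{proof}
By \eqref{eq:norm}, $|f(\bw(p),z)-f(\bw(p'),z)|\le\TV(p,p')$ for all $p,p'\in\Delta$. The minimizer $p_B$ is unique by strict convexity. It is positive because $t\log t$ has slope $-\infty$ at $0$. The function
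\[
H_B(p)-\KL(p\|p_B)=\eta\sum_{z\in B}f(\bw(p),z)+\ip p{\log(p_B/\pi)}
\]
is convex on $\Delta$ and has the same directional derivatives at $p_B$ as $H_B$. It is therefore minimized at $p_B$, which means that $H_B(p)\ge H_B(p_B)+\KL(p\|p_B)$.

Use this with $p=p_{B'}$, and add the same inequality with $B,B'$ exchanged. With $t=\TV(p_B,p_{B'})$ we obtain
\[
4t^2\le\KL(p_B\|p_{B'})+\KL(p_{B'}\|p_B)\le2\eta t.
\]
So $t\le\eta/2$ and $\|\sqrt{p_B}-\sqrt{p_{B'}}\|_2^2\le\eta^2$.

Replacing one sample thus changes every loss value at $\bw(p_B)$ by at most $\eta/2$. Exchanging each sample in turn with an independent copy gives
\[
\E[F_\cD(\bw(p_B))]\le\E\Big[\frac1m\sum_{z\in B}f(\bw(p_B),z)\Big]+\frac\eta2\le\frac{\E[H_B(q)]}{\eta m}+\frac\eta2,
\]
which is the second claim.
\end{proof}

The second lemma shows that noisy square roots give a good prior, even when the noise is much larger than most entries.

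\begin{lem}\label{lem:root}
Let $p\in\Delta$ be positive, let $\zeta=\sqrt p+\cN(0,\sigma^2\mathbb I_J)$, and let $\pi(v)\propto\zeta(v)^2+\sigma^2$. Then $\E[\KL(p\|\pi)]\le6\log(1+J\sigma^2)$.
\end{lem}
\begin{proof}
Let $a>0$, $\xi\sim\cN(0,1)$ and $Y=(a+\xi)^2+1$. Then $\E[Y-a^2]=2$. Also $Y-a^2=2\xi(a+\xi)+(1-\xi^2)$, so Cauchy--Schwarz gives
\[
(Y-a^2)^2\le Y\big(4\xi^2+(1-\xi^2)^2\big)=Y(1+\xi^2)^2.
\]
Since $\E(1+\xi^2)^2=6$,
\[
\E\Big[\frac{a^2}Y\Big]=\E\Big[1-\frac{Y-a^2}{a^2}+\frac{(Y-a^2)^2}{a^2Y}\Big]\le1+\frac4{a^2}.
\]
Taking $a=\sqrt{p(v)}/\sigma$, we get $\E\big[p(v)^2/(\zeta(v)^2+\sigma^2)\big]\le p(v)+4\sigma^2$. The normalizer $Z=\sum_v(\zeta(v)^2+\sigma^2)$ has mean $1+2J\sigma^2$. By Jensen's inequality,
\[
\E[\KL(p\|\pi)]=\E[\log Z]+\E\sum_vp(v)\log\frac{p(v)}{\zeta(v)^2+\sigma^2}\le\log(1+2J\sigma^2)+\log(1+4J\sigma^2).
\]
Finally, $1+ct\le(1+t)^c$ for $c\ge1$ and $t\ge0$.
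\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prior}]
We have $\eta_0\le1$, $M\le kn$ and $\sqrt k\le Q\le\rho n$. Hence $\sigma_0\sqrt M\le n^{3/2}$, and $K\le1+\frac32\log_2n\le n/4$. The number of samples used is at most $n/2+n/4+K\le n$.

Phase $s$ sees earlier batches only through $\pi_s$. By Lemma~\ref{lem:phase}, $\sqrt{p_s}$ has sensitivity at most $\eta_s=\rho\sigma_s$. Privacy follows from Lemma~\ref{lem:dp}(b) and parallel composition. The relative entropy bound follows from Lemma~\ref{lem:root} and $\sigma_K^2\le1/M$.

For the risk, apply Lemma~\ref{lem:phase} in phase $0$ with an optimal $q$. In phase $s\ge1$, apply it conditionally on the past with $q=p_{s-1}$, and bound $\E[\KL(p_{s-1}\|\pi_s)]$ by Lemma~\ref{lem:root}. Summing and using $\eta_s=\rho\sigma_{s-1}/2$,
\[
\E[F_\cD(\bw(p_K))]-\min_\cW F_\cD\le\frac{\log J}{\eta_0n_0}+\eta_0+\sum_{s=1}^K\frac{12\,c_s}{\rho n_s}
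\le4\sqrt{\frac{\log J}n}+\frac{48}{\rho n}\Big(\sum_{s=1}^K\sqrt{c_s}\Big)^2.
\]
Put $h_s=\sigma_{s-1}\sqrt k$, so that $c_s=\sqrt k\,\log(1+Jh_s^2/k)/h_s$. If $h_s\ge1$, then $c_s\le Q(1+2\log h_s)/h_s$. If $h_s<1$, then $M^{-1/2}<\sigma_{s-1}<k^{-1/2}$. This forces $k=J$, and so $c_s\le Qh_s$. The $h_s$ form a geometric sequence with ratio $1/2$. Therefore $\sum_s\sqrt{c_s}=O(\sqrt Q)$.
\end{proof}

\subsection{The Resulting Rate}

For very small $\delta$ we use the exponential mechanism. The next lemma is a routine consequence of Maurey's sampling argument and the analysis in \cite{MT07,BST14}; a proof is in Appendix~\ref{app:alldim}.

\begin{lem}\label{lem:pure}
For each $k\in[J]$, there is an $(\eps,0)$-DP algorithm with excess risk $O\big(\sqrt{\log J/n}+k^{-1/2}+k\log(eJ/k)/(n\eps)\big)$. There is also one with excess risk $O\big(\sqrt{\log J/n}+J/(n\eps)\big)$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:alldim}]
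We claim that each of the following bounds is attained by an $(\eps,\delta)$-DP algorithm:
\begin{equation}\label{eq:two}
O\Big(\sqrt{\tfrac{\log J}n}+k^{-1/2}+\psi(k)\Big)\ \text{ for any given }k\in[J],\qquad\text{and}\qquad O\Big(\sqrt{\tfrac{\log J}n}+\psi(J)\Big).
\end{equation}
Lemma~\ref{lem:pure} gives the first bound when $k\le\Lambda$ and the second when $J\le\Lambda$.

In the remaining cases $\delta>0$. Let $n'=\lfloor n/2\rfloor$. Take $M=k$ for the first bound, and $M=Jn'$, $k=J$ for the second. Then $Q/(\rho n)=2\psi(k)$. We may assume that $n'$ satisfies the hypothesis of Proposition~\ref{prop:prior}, since otherwise the claimed bound exceeds an absolute constant. Run Algorithm~\ref{alg:prior} on $n'$ samples. Then run Algorithm~\ref{alg:main} on $n'$ other samples with
\[
\pi=\pi_{K+1},\qquad T=\min\{M,n'\},\qquad \eta=\min\big\{\sqrt{\log J/n'},\ \rho/\sqrt M\big\}.
\]
The combination is $(\eps,\delta)$-DP by Proposition~\ref{prop:prior}, Theorem~\ref{thm:priv} and parallel composition. Condition on the first stage and apply Lemma~\ref{lem:fw} with $q=p_K$. This gives
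\[
\E[F_\cD(w_T)-F_\cD(\bw(p_K))]\le\frac{24\log(1+J/M)}{\eta n'}+\frac\eta2+\frac2{\sqrt T}=O\Big(\sqrt{\frac{\log J}n}+\frac Q{\rho n}+\frac1{\sqrt M}\Big),
\]
where we used $\log(1+J/M)\le2\log J$ and $\sqrt M\log(1+J/M)\le Q$. Adding the risk bound of Proposition~\ref{prop:prior} proves \eqref{eq:two}.

If $\psi(J)\le J^{-1/2}$, then $\psi(J)\le\Psi$ and the second bound proves the theorem. Otherwise let $k$ be the least index with $\psi(k)>k^{-1/2}$, so that $\Psi\ge k^{-1/2}$. If $k=1$ the theorem is trivial. If $k\ge2$, then $\psi(k-1)\le(k-1)^{-1/2}\le\sqrt2\,\Psi$, and we use the first bound with $k-1$.
\end{proof}

\section{Lower Bound for Non-smooth Generalized Linear Losses}\label{sec:lower}

In this section $\cW$ is the unit $\ell_1$ ball in $\re^d$, so $J=2d$, and
\[
f(w,(x,y))=|\ip xw-y|,\qquad x\in[-1,1]^d,\quad y\in[-1,1].
\]
This is a convex GLL with $L_0=R=1$ and $D=2$.

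\begin{thm}\label{thm:lower}
Let $d\ge1$, $n\ge2$, $0<\eps\le1$ and $0\le\delta\le n^{-2}$. For every $(\eps,\delta)$-DP algorithm with output in $\cW$, there is a distribution on which its excess risk is $\Omega\big(\min\{1,\sqrt{\log(2d)/n}+\Psi\}\big)$.
\end{thm}

The main step treats a single value of $k$. Let $k_0=20000$.

\begin{prop}\label{prop:lower}
Let $0<\eps\le1$, $0\le\delta\le1/n$ and $\Lambda'=\log(e/(n\delta))\in[1,\infty]$. Let $k$ be an integer with $k_0\le k\le d/16$. Every $(\eps,\delta)$-DP algorithm $\cA$ with output in $\cW$ has, on some distribution, excess risk
\[
\Omega\Big(\min\Big\{\frac1{\sqrt k},\ \frac{\sqrt{k\min\{k,\Lambda'\}}\,\log(d/k)}{n\eps}\Big\}\Big).
\]
\end{prop}

\subsection{From Regression to Selection}

Set
\begin{gather*}
\theta=\lfloor\log_4(d/k)\rfloor-1,\qquad m=4^{\theta+1},\qquad\lambda=\tfrac12\min\{\Lambda',k/k_0\},\\
r=\theta\Big\lfloor\frac{\sqrt{k/\lambda}}{100}\Big\rfloor,\qquad\gamma=\min\Big\{\frac1{4\sqrt k},\ \frac{\lambda r}{n\eps}\Big\}.
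\end{gather*}
Then $km\le d$, $\theta\ge\max\{1,\frac13\log_4(d/k)\}$, $\lambda\ge1/2$ and $\sqrt{k/\lambda}\ge200$. Hence $r\ge2\theta$ and $\lambda r\ge\theta\sqrt{k\lambda}/200$. It therefore suffices to prove a lower bound of $\gamma/10$.

Arrange $km$ of the coordinates into $k$ blocks of size $m$, indexed by $(i,j)\in[k]\times[m]$. All features will vanish on the other coordinates, so we discard those coordinates. Given $X=(X_1,\dots,X_r)$ with $X_t\in\{0,1\}^{km}$, define a distribution $\cD_X$ as follows.
\begin{itemize}
\item With probability $\gamma$, choose $t\in[r]$ uniformly and output $(x,y)=(X_t,1)$.
\item Otherwise, choose $s\in\{\pm1\}^k$ uniformly and output $x_{ij}=s_i$ and $y=\frac1k\sum_is_i$.
\end{itemize}
Write $\bX=\frac1r\sum_tX_t$. For $w\in\cW$, let $w_i^+$ and $w_i^-$ be the positive and negative parts of its $i$th block. Define $q(w)$ blockwise by
\[
q(w)_i=\frac{w_i^+}{\max\{1/k,\ \|w_i^+\|_1\}}.
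\]
Each block of $q(w)$ is non-negative with sum at most $1$. In particular $\|q(w)\|_2^2\le\|q(w)\|_1\le k$.

\begin{lem}\label{lem:penalty}
For every $X$ and every $w\in\cW$,
\[
F_{\cD_X}(w)-\min_\cW F_{\cD_X}\ge\frac\gamma k\Big(\sum_{i=1}^k\max_{j}\bX_{ij}-\ip{q(w)}{\bX}\Big).
\]
\end{lem}
\begin{proof}
Let $u_i=\sum_jw_{ij}$ and $\dev(w)=\sum_i|u_i-1/k|$. Since $\ip{X_t}w\le1$,
\[
F_{\cD_X}(w)=\gamma\big(1-\ip{\bX}w\big)+(1-\gamma)\,\E|Y|,\qquad\text{where } Y=\sum_is_i(u_i-1/k).
\]
Placing weight $1/k$ on a best coordinate of each block makes $Y=0$. Hence $\min_\cW F_{\cD_X}\le\gamma\big(1-\frac1k\sum_i\max_j\bX_{ij}\big)$.

Now consider any $w\in\cW$. H\"older's inequality and $\E Y^4\le3(\E Y^2)^2$ give $\E|Y|\ge\sqrt{\E Y^2/3}\ge\dev(w)/\sqrt{3k}$. As $\gamma\le1/(4\sqrt k)$, we get
\[
(1-\gamma)\E|Y|\ge\tfrac32\gamma\,\dev(w).
\]
Next, $1\ge\|w\|_1=\sum_iu_i+2\sum_i\|w_i^-\|_1$, so $\sum_i\|w_i^-\|_1\le\dev(w)/2$. The vector $w_i^+-q(w)_i/k$ is non-negative, and its entries sum to $(\|w_i^+\|_1-1/k)_+\le|u_i-1/k|+\|w_i^-\|_1$. Since $\bX$ has entries in $[0,1]$,
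\[
\ip{\bX}w\le\ip{\bX}{w^+}\le\tfrac1k\ip{\bX}{q(w)}+\tfrac32\dev(w).
\]
The last two displays give $F_{\cD_X}(w)\ge\gamma\big(1-\frac1k\ip{\bX}{q(w)}\big)$, which completes the proof.
\end{proof}

\subsection{Fingerprinting}

As in \cite{SU17}, draw independent $P_{ij}\sim\mathrm{Beta}(\theta,\theta)$. Given $P$, draw all entries $(X_t)_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ independently. Then draw $S\sim\cD_X^n$, and put
\[
q=q(\cA(S)),\qquad Z_t=\ip q{X_t-P}.
\]
Accuracy forces these correlations to be large, and privacy forces them to be small.

\begin{lem}\label{lem:large}
If $\cA$ has excess risk at most $\gamma/10$ on every $\cD_X$, then $\frac1r\sum_t\E[Z_t]\ge10\sqrt{k\lambda}$.
\end{lem}
\begin{proof}
A $\mathrm{Beta}(\theta,\theta)$ variable is the median of $2\theta-1$ independent uniform variables on $[0,1]$. It is at least $3/4$ whenever the first $\theta$ of them are, which has probability $4^{-\theta}$. By Jensen's inequality and $m=4^{\theta+1}$,
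\[
\E\big[\max_j\bX_{ij}\big]\ge\E\big[\max_jP_{ij}\big]\ge\tfrac34(1-e^{-4})>0.7.
\]
Lemma~\ref{lem:penalty} now gives $\E\ip q{\bX}\ge0.6k$. Given $X$, the vector $q$ is independent of $P$, and $\E[P_{ij}\mid X]=(\theta+r\bX_{ij})/(2\theta+r)$. Using $\|q\|_1\le k$ and $2\theta\le r\le\theta\sqrt{k/\lambda}/100$,
\[
\frac1r\sum_{t=1}^r\E[Z_t]=\frac{2\theta}{2\theta+r}\,\E\Big[\ip q{\bX}-\frac{\|q\|_1}2\Big]\ge\frac\theta r\cdot\frac k{10}\ge10\sqrt{k\lambda}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:small}
If $\cA$ is $(\eps,\delta)$-DP, then $\E[Z_t]\le4\sqrt{k\lambda}$ for every $t\in[r]$.
\end{lem}
\begin{proof}
Let $\omega$ collect the choices made in drawing $S$ from $\cD_X$: the type of each sample, and its row index or sign vector. It is independent of $(P,X)$. Let $N=N(\omega)$ be the number of samples that use row $t$. Then $N$ is binomial with mean $\kappa=n\gamma/r$. By the choice of $\gamma$,
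\begin{equation}\label{eq:kappa}
\kappa\eps\le\lambda,\qquad\kappa\le n/(4\sqrt k).
\end{equation}

Form $S'$ by replacing these $N$ samples with $(0,0)$, and let $q'=q(\cA(S'))$. Given $(\omega,P,q')$, the entries of $X_t$ are still independent Bernoulli variables with means $P$. Since $\|q'\|_2^2\le k$, Hoeffding's inequality gives $\PP[\ip{q'}{X_t-P}>h\mid\omega]\le e^{-2h^2/k}$ for $h\ge0$. Apply group privacy for fixed $(\omega,P,X)$, and average over $(P,X)$. This yields
\[
\PP[Z_t>h\mid\omega]\le e^{N\eps-2h^2/k}+\delta\,\frac{e^{N\eps}-1}{e^\eps-1}.
\]
For $h\ge h_0=\sqrt{kN\eps/2}$, the first term is at most $e^{-2(h-h_0)^2/k}$. Since $Z_t\le k$, integration over $h\in[0,k]$ gives
\[
\E[Z_t\mid\omega]\le\sqrt{kN\eps/2}+\sqrt{\pi k/8}+k\delta\,\frac{e^{N\eps}-1}{e^\eps-1}.
\]

We now average over $\omega$. By \eqref{eq:kappa}, the first term has mean at most $\sqrt{k\lambda/2}$. For the last term, we use $\E[e^{N\eps}]\le e^{\kappa(e^\eps-1)}$, $e^a-1\le ae^a$ and $e^\eps-1\le2\eps$. Its mean is then at most
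\[
k\delta\kappa e^{2\lambda}\le\tfrac14\sqrt k\cdot n\delta e^{2\lambda}\le\tfrac e4\sqrt k,
\]
because $2\lambda\le\Lambda'$. Thus $\E[Z_t]\le\sqrt{k\lambda/2}+2\sqrt k\le4\sqrt{k\lambda}$, as $\lambda\ge1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The conclusions of Lemmas~\ref{lem:large} and~\ref{lem:small} contradict each other. So a private algorithm has excess risk greater than $\gamma/10$ on some $\cD_X$.
\end{proof}

\subsection{The Minimax Rate}

Two standard bounds for linear losses complete the picture. Appendix~\ref{app:lower} includes their proofs.

\begin{lem}\label{lem:standard}
Let $0<\eps\le1$ and $\delta\le1/n$. Every $(\eps,\delta)$-DP algorithm with output in $\cW$ has worst-case excess risk $\Omega\big(\min\{1,\sqrt{\log(2d)/n}+1/(n\eps)\}\big)$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $d<16k_0$, then $\Psi=O(\min\{1,1/(n\eps)\})$ and Lemma~\ref{lem:standard} suffices. Otherwise let $k\in[2d]$ attain the maximum in \eqref{eq:Psi}, and let $k'$ be the integer in $[k_0,d/16]$ nearest to $k$. Then $1/64\le k'/k\le k_0$ and $d/k'\ge16$, so $\log(d/k')=\Omega(\log(2ed/k))$. Also $\delta\le n^{-2}$ implies $\Lambda'\ge\Lambda/2$. Proposition~\ref{prop:lower} applied with $k'$ gives a lower bound of $\Omega(\Psi)$, and Lemma~\ref{lem:standard} supplies the other term.
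\end{proof}

\begin{cor}\label{cor:minimax}
Let $d\geq 1$, $n\ge2$, $0<\eps\le1$ and $0\le\delta\le n^{-2}$. The minimax excess risk of $(\eps,\delta)$-DP algorithms for convex $1$-Lipschitz, $1$-bounded GLLs on the unit $\ell_1$ ball is
\[
\Theta\left(\min\left\{1,\ \sqrt{\frac{\log(2d)}n}+\max_{k\in[2d]}\min\Big\{\frac1{\sqrt k},\frac{\sqrt{k\min\{k,\log(1/\delta)\}}\,\log(2ed/k)}{n\eps}\Big\}\right\}\right).
\]
If $\alpha\le1$, the single-pass algorithm of Theorem~\ref{thm:main} attains this rate whenever $2d\ge\alpha^{-4}$, and in particular whenever $d\ge n^2$.
\end{cor}
\begin{proof}
The rate follows from Theorems~\ref{thm:alldim} and~\ref{thm:lower}. Let $\alpha\le1$ and $J\ge\alpha^{-4}$, and take $k=\lceil\alpha^{-2}\rceil$. Then $k\le\min\{J,2\sqrt J\}$, so $\log(eJ/k)\ge\frac12\log J$. By \eqref{eq:alpha},
\[
\psi(k)\ge\frac{\log J}{2n\eps}\min\{\alpha^{-2},\alpha^{-1}\sqrt\Lambda\}\ge\frac\alpha2.
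\]
Also $k^{-1/2}\ge\alpha/\sqrt2$, so $\Psi\ge\alpha/2$. Finally, if $d\ge n^2$, then $\alpha^2\ge\log J/(n\eps)\ge1/n$, and hence $J\ge\alpha^{-4}$.
\end{proof}

\appendix

\section{Missing Details of Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
It suffices to show that, under $S$, the log-likelihood ratio of the output between $S$ and $S'$ exceeds $\eps$ with probability at most $\delta$. For $\delta>0$, the assumption $\eps\le\Lambda$ gives
\begin{equation}\label{eq:budget}
\rho^2/2+\rho\sqrt{2\Lambda}\le\eps/8+\eps/\sqrt2<\eps.
\end{equation}

(a) The log-likelihood ratio is $\sum_tY_t$, where $Y_t=\log(p_t(v_t)/p_t'(v_t))$. Given the past, $Y_t$ lies in an interval of length $2\eta$. This interval contains $0$, because $p_t$ and $p_t'$ both sum to one. If $T\le\Lambda$, then $\sum_tY_t\le2\eta T\le\eps$ always.

If $T>\Lambda$, then $\eta\sqrt T\le\rho$. Conditionally on the past, Hoeffding's lemma gives $1=\E[e^{-Y_t}]\le e^{-\E[Y_t]+\eta^2/2}$. So the conditional mean of $Y_t$ is at most $\eta^2/2$. By the Azuma--Hoeffding inequality, $\sum_tY_t\le T\eta^2/2+\eta\sqrt{2T\Lambda}$ with probability at least $1-\delta$. Now apply \eqref{eq:budget}.

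(b) The log-likelihood ratio has law $\cN(a^2/2,a^2)$ for some $0\le a\le\rho$. The Gaussian tail bound and \eqref{eq:budget} finish the proof.
\end{proof}

\section{Missing Details of Section~\ref{sec:alldim}}\label{app:alldim}

\begin{proof}[Proof of Lemma~\ref{lem:pure}]
Fix $w_0\in\cW$ and subtract $f(w_0,z)$ from each loss, which does not affect excess risks. Let $F_S$ be the empirical risk. Symmetrization, the contraction lemma and Massart's lemma \cite[Chapter~26]{SSBD14} give, with independent uniform signs $s_i$,
\begin{equation}\label{eq:rad}
\E\sup_{w\in\cW}\big(F_\cD(w)-F_S(w)\big)\le\frac2n\,\E\max_{v\in\cV}\sum_{i=1}^ns_i\ip{x_i}{v-w_0}\le2\sqrt{\frac{2\log J}n}.
\end{equation}
Both algorithms sample with density proportional to $e^{-\lambda F_S}$, where $\lambda=n\eps/2$, relative to a fixed base measure. For neighboring datasets, $\lambda(F_S-F_{S'})$ has oscillation at most $\eps$. So both are $(\eps,0)$-DP.

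For the first algorithm, use counting measure on the set $\cW_k$ of averages of $k$ vertices. We have $|\cW_k|\le\binom{J+k-1}k\le(2eJ/k)^k$. By the Gibbs variational principle, the expected empirical risk exceeds $\min_{\cW_k}F_S$ by at most $\log|\cW_k|/\lambda$. Let $w^*=\bw(q)$ minimize $F_\cD$, and let $\bar v$ be the average of $k$ independent draws from $q$. By \eqref{eq:norm}, $\E|\ip x{\bar v-w^*}|\le1/(2\sqrt k)$ for every $x$. Hence
\[
\E\big[\min_{\cW_k}F_S\big]\le\min_{\cW_k}F_\cD\le F_\cD(w^*)+\frac1{2\sqrt k}.
\]
Together with \eqref{eq:rad}, this proves the first claim.

For the second algorithm, use Lebesgue measure on $\Delta$ and output $\bw(p)$. Let $H(p)=F_S(\bw(p))-\min_\cW F_S$ and $Z(\lambda)=\int_\Delta e^{-\lambda H}$. Shrinking $\Delta$ by a factor $t\in(0,1]$ towards a minimizer of the convex function $H$ shows that $Z(\lambda/t)\ge t^{J-1}Z(\lambda)$. Thus $\lambda^{J-1}Z(\lambda)$ is non-decreasing. Differentiating its logarithm gives $\E[H(p)]\le(J-1)/\lambda$. The second claim now follows from \eqref{eq:rad}.
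\end{proof}

\section{Missing Details of Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:standard}]
Take all labels equal to $1$. If $\E[x]=\gamma v$ for some $v\in\{\pm e_1,\dots,\pm e_d\}$, then $w\in\cW$ has excess risk $\gamma(1-\ip vw)$.

For the first term, let $h=\log(2d)$ and $\gamma^2=\min\{1,h/(4n)\}$. Choose $v$ uniformly, and let $x$ have independent $\pm1$ entries with mean $\gamma v$. The law of $x$ has relative entropy at most $\gamma^2$ from the uniform law. So the mutual information between $v$ and the output $\widehat w$ is at most $n\gamma^2$. By convexity, $\E_v[e^{h\ip vw}]$ is maximized over $\cW$ at a vertex, where it equals
\[
1+\frac{\cosh h-1}d=2-\frac1d+\frac1{4d^2}\le\sqrt{2d}.
\]
The Donsker--Varadhan inequality gives $h\,\E\ip v{\widehat w}\le n\gamma^2+h/2\le3h/4$. The average excess risk is therefore at least $\gamma/4$.

For the second term, let $\gamma=\frac16\min\{1,1/(n\eps)\}$ and $v=\pm e_1$. Let $x=v$ with probability $\gamma$, and $x=0$ otherwise. The datasets for the two signs can be coupled to differ in $n\gamma$ entries on average. Changing one entry moves the output law by at most $e^\eps-1+\delta\le2\eps+\delta$ in total variation. So the two output laws are within total variation $1/2$, and $\E\ip v{\widehat w}\le1/2$ for a uniform sign. The average excess risk is at least $\gamma/2$.
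\end{proof}

\end{document}
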